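\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title[Orbit recovery with one or two shells]{Orbit recovery over $\SO(3)$ from the non-uniform second moment with one or two shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A signal with band limit $L$ on $R$ spherical shells is observed under random rotations whose distribution is unknown. Bendory, Edidin, Katz, Kreymer and Sharon showed that two moments determine a generic signal, together with the distribution up to band $L$, if the Fourier coefficients of the distribution are invertible and $R\ge3$. We find the exact range of validity of this statement: it holds unless $R=1$ and $L\in\{1,2,3,5\}$. We also weaken the hypothesis on the distribution. With two shells, the Fourier coefficients need only be nonzero, provided the one in band two has no axis of symmetry. For generic in-plane uniform distributions this lowers the number of shells from four to two, and we show that one shell suffices when $L\ge20$. Finally, assumptions are needed only on the first $O((L/R)^{1/3})$ coefficients in the invertible case and the first $O((L/R)^{1/2})$ in the nonzero case. Both orders are optimal.
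\end{abstract}

\maketitle

\section{Introduction}

We consider the estimation of a band-limited function $x$ on $\R^3$ from observations
\begin{equation}\label{eq:samples}
y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The rotations $g_i$ are unobserved independent draws from an unknown distribution $\rho$ on $\SO(3)$, and the $\varepsilon_i$ are independent Gaussian vectors with covariance $\sigma^2I$. The function is described by its spherical harmonic coefficients up to band $L$ on each of $R$ shells. We ask for which $R$, $L$ and $\rho$ the first two moments of the data determine $x$ up to rotation.

\vspace{5pt}\textbf{Motivation.}
Model~\eqref{eq:samples} idealizes subtomogram averaging in cryo-electron tomography, and adding a tomographic projection gives the model of single-particle cryo-electron microscopy (cryo-EM). Molecules in these experiments often have preferred orientations, but the Fourier coefficients of $\rho$ need not be invertible. They have rank at most one if the in-plane angle is uniform, and the high ones are negligible if $\rho$ is smooth. The case $R=1$ is the alignment problem for functions on the sphere.

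\vspace{5pt}\textbf{The method of moments and earlier work.}
At high noise the sample complexity is of order $\sigma^{2d}$, where $d$ is the number of moments needed to identify the orbit~\cite{APS,BBK}. For uniform rotations, three moments identify a generic orbit when $R\ge3$~\cite{BEKK}, and leave finitely many candidates when $R=1$ and $L\ge10$~\cite{FLSWX}. Abbe et al.~\cite{ABL} discovered that two moments suffice for cyclic shifts with an aperiodic distribution. Related results hold for dihedral groups~\cite{BELS} and for $\SO(2)$~\cite{DBS}. For the model with projections, see~\cite{SKKLS,KMSX,BBE}.

The closest work, and the strongest we know of for non-uniform rotations in~\eqref{eq:samples}, is by Bendory, Edidin, Katz, Kreymer and Sharon~\cite{BEKKS}. Let $\rho_L$ be the truncation of $\rho$ to band $L$. Their Theorem~3.1 states that two moments determine $(\rho_L,x)$ up to rotation if $x$ is generic, the Fourier coefficients of $\rho_L$ are invertible, and $R\ge3$. Their Theorem~3.2 gives the same conclusion for generic in-plane uniform distributions if $R\ge4$. Their Remark~3.4 leaves open whether these numbers of shells are necessary.

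\vspace{5pt}\textbf{Contribution.}
Neither number is necessary. The table lists the cases in which $(\rho_L,x)$ is determined for generic $x$.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Fourier coefficients of $\rho_L$ & In \cite{BEKKS} & Here\\
\midrule
invertible & $R\ge3$ & $R\ge2$, or $R=1$ and $L\notin\{1,2,3,5\}$ (sharp)\\
generic in-plane uniform & $R\ge4$ & $R\ge2$, or $R=1$ and $L\ge20$\\
nonzero, not axial in band two & not treated & $R\ge2$\\
\bottomrule
\end{tabular}
\end{center}
We also determine, up to a constant factor, how many bands of $\rho$ have to be non-uniform.

We use frequency marching, as in~\cite{BBK,BEKK,BEKKS}, and the Jacobian criterion for finiteness, as in~\cite{BBK,FLSWX}. With few shells the linear systems of the march can be underdetermined, so we also use the equations that are quadratic in the new band. With one shell, the low bands first give a finite list of candidates. A candidate that survives a further generic band yields an isometry of that band, and we show that this isometry comes from a rotation. A similar passage from finiteness to uniqueness is known for secant varieties~\cite{MM}.

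\vspace{5pt}\textbf{Paper organization.}
Section~\ref{sec:background} sets up the moment equations and the algebraic tools. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:algorithm} gives a linear algorithm for two shells, and Section~\ref{sec:open} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Signals, distributions and moments}
Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, with the orthogonal representation $\pi_\ell$ of $\SO(3)$. A signal is an element of $V_L=\bigoplus_{\ell=0}^LH_\ell^R$, where $L\ge1$. Its components are $x_\ell[s]\in H_\ell$, and we omit $s$ when $R=1$. For a probability measure $\rho$, put
\[
A_k=\int\pi_k(g)\,d\rho(g),\qquad M_d(\rho,x)=\int(g\cdot x)^{\otimes d}\,d\rho(g).
\]
The matrix $A_k$ is the adjoint of the Fourier coefficient $\hat\rho(H_k)$, and we identify $\rho_L$ with $(A_0,\dots,A_L)$. A global rotation $h$ replaces $x$ by $h\cdot x$ and $A_k$ by $A_k\pi_k(h)^{-1}$. It does not change the moments.

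For $|i-j|\le k\le i+j$, let $(f\otimes g)_k$ denote the Clebsch--Gordan projection $H_i\otimes H_j\to H_k$. The first moment consists of the vectors $A_\ell x_\ell[s]$, and the second of the vectors $A_k(x_i[s]\otimes x_j[s'])_k$. Since $A_0=1$, the numbers $x_0[s]$ are known, and we lose nothing by resetting them to $1$. The first moment then becomes the case $i=0$ of the second. Any pair with the same moments as $(\rho,x)$ therefore satisfies
\begin{equation}\label{eq:moments}
A'_k(x'_i[s]\otimes x'_j[s'])_k=A_k(x_i[s]\otimes x_j[s'])_k .
\end{equation}
A \emph{solution} is a signal $x'$ together with arbitrary real matrices $A'_k$ satisfying~\eqref{eq:moments}, where $A_0'=1$ and $x_0'[s]=1$. The equations with $k=0$ say that $x$ and $x'$ have the same Gram matrix in each band.

For $w\in H_k$, define $T_{ij}(w)\colon H_j\to H_i$ by $\langle f,T_{ij}(w)g\rangle=\langle w,(f\otimes g)_k\rangle$. Then $T_{ij}(w)g$ is a fixed nonzero multiple of $(w\otimes g)_i$, the map $T_{ij}$ is injective on $H_k$, and
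\begin{equation}\label{eq:hom}
\operatorname{Hom}(H_j,H_i)=\bigoplus_{k=|i-j|}^{i+j}T_{ij}(H_k).
\end{equation}
A \emph{row} of $A_k$ is a vector $w=A_k^\top\xi$ with $\xi\in H_k$. The corresponding row $w'=(A_k')^\top\xi$ of a solution satisfies
\begin{equation}\label{eq:rows}
\langle x'_i[s],T_{ij}(w')x'_j[s']\rangle=\langle x_i[s],T_{ij}(w)x_j[s']\rangle .
\end{equation}

We call $\rho$ \emph{in-plane uniform} if it is invariant under $g\mapsto hg$ for all rotations $h$ about the $z$-axis. Then $A_k=Y_k^0w_k^\top$ for some $w_k\in H_k$, and we call $\rho$ generic if $(w_1,\dots,w_L)$ is generic. (In~\cite{BEKKS} the invariance is written on the other side, but the moment equations analyzed there are those of $A_k=Y_k^0w_k^\top$.)

\subsection{Binary forms}
We use the classical model of the Clebsch--Gordan maps~\cite{Olver}. The complexification of $H_\ell$ is the space of binary forms of degree $2\ell$, which we write as polynomials in $t$ of degree at most $2\ell$. For $f\in H_i$, $g\in H_j$ and $r=i+j-k$, the vector $(f\otimes g)_k$ is a fixed nonzero multiple of the transvectant
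\begin{equation}\label{eq:transvectant}
(f,g)_r=\sum_{e=0}^r(-1)^e\binom re\frac{(2i-e)!}{(2i)!}\,\frac{(2j-r+e)!}{(2j)!}\,f^{(e)}g^{(r-e)}.
\end{equation}
In particular $(f,g)_0=fg$, $(g,f)_r=(-1)^r(f,g)_r$, and $(1,g)_r$ is a nonzero multiple of $g^{(r)}$. The inner product of $H_\ell$, extended bilinearly, is a multiple of $(f,g)_{2\ell}$. Hence, for a linear form $\lambda$, a form orthogonal to all multiples of $\lambda^{2\ell-e}$ is divisible by $\lambda^{e+1}$. The roots of a nonzero real element of $H_\ell$ come in antipodal pairs on the Riemann sphere.

\subsection{The second band}
Identify $H_1$ with $\R^3$ and $H_2$ with the traceless symmetric $3\times3$ matrices. For $v\in\R^3$, let $\hat v$ be the matrix of $y\mapsto v\times y$, and let $J_v$ be the corresponding infinitesimal rotation of $H_\ell$.

Call $W\in H_2$ \emph{regular} if its eigenvalues are distinct. A regular $W$ has four distinct roots, because a real quartic with a repeated root is a multiple of the square of a real quadratic and so has an axis of symmetry. Call $A_2$ \emph{axial} if $A_2\pi_2(h)=A_2$ for all rotations $h$ about some axis. If $A_2$ is not axial, it has a regular row. Indeed, a non-regular row is a multiple of $\nu\nu^\top-I/3$ for a unit vector $\nu$, and the difference of two such matrices with different axes is regular.

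Put $Q_\ell(W)=T_{\ell\ell}(W)$ for $W\in H_2$ and $\ell\ge1$. By~\eqref{eq:hom}, this traceless symmetric operator is a fixed nonzero multiple of $\sum_{a,b}W_{ab}J_{e_a}J_{e_b}$. Part (a) below is a classical property of Lam\'e polynomials.

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(a)] If $W$ is regular, then $Q_\ell(W)$ has distinct eigenvalues.
\item[(b)] If $Q_\ell(W)$ and $Q_\ell(W')$ are conjugate, then $W'$ is a rotation of $W$.
\item[(c)] If $U\in\Orth(H_\ell)$ and $UQ_\ell(H_2)U^\top\subseteq Q_\ell(H_2)$, then $U=\pm\pi_\ell(h)$ for a rotation $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:transvectant}, the eigenvalue equation is
\[
\frac{Wf''}{2\ell(2\ell-1)}-\frac{W'f'}{4\ell}+\frac{W''f}{12}=\mu f,
\]
where primes denote derivatives. The Wronskian of two independent solutions is a nonzero multiple of $W^{\ell-1/2}$. This is not a polynomial, since $W$ has simple roots.

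(b) By invariance, $\Tr Q_\ell(W)^p=c_p\Tr W^p$ for $p=2,3$, and clearly $c_2\ne0$. For $W=\operatorname{diag}(-1,-1,2)$ the eigenvalues of $Q_\ell(W)$ are proportional to $3m^2-\ell(\ell+1)$, $|m|\le\ell$. The cubes of these numbers add up to
\[
\tfrac1{35}\ell(\ell+1)(2\ell-3)(2\ell-1)(2\ell+1)(2\ell+3)(2\ell+5)\ne0 .
\]
So $c_3\ne0$, and $W$ and $W'$ have the same eigenvalues.

(c) By (b), conjugation by $U$ induces a linear map of $H_2$ that preserves eigenvalues, and hence inner products. It permutes the matrices $\nu\nu^\top-I/3$ and preserves the angles between their axes. It thus induces an isometry of the real projective plane, which comes from a rotation $h$. These matrices span $H_2$, so $\pi_\ell(h)^{-1}U$ commutes with $Q_\ell(H_2)$, and therefore with every $J_\nu^2$. The kernel of $J_\nu^2$ is the line of zonal harmonics about $\nu$. On this line $\pi_\ell(h)^{-1}U$ acts by a sign, which is independent of $\nu$ by continuity. The zonal harmonics span $H_\ell$.
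\end{proof}

\subsection{Genericity}
A property holds \emph{generically} if it holds outside a proper algebraic subset. For signals, this subset may depend on $\rho$. All exceptional sets below are semialgebraic, so it is enough to show that they have measure zero; see~\cite{BCR} for the standard facts on semialgebraic sets that we use. By Fubini's theorem we may choose the bands one after another, each generic given the earlier ones. A lower bound on the generic rank of a polynomial matrix can be checked at one complex point. The next lemma is a form of the Jacobian criterion~\cite{BBK}.

\begin{lemma}\label{lem:finite}
Let $E$ be a real representation of $\SO(3)$ of dimension $m$ with fewer than $m-5$ irreducible summands. Let $F$ be an invariant polynomial map on $E$ with $\dim\ker dF\le3$ at some complex point. Then the fiber of $F$ through a generic point is a finite union of orbits.
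\end{lemma}

\begin{proof}
A circle subgroup fixes one line in each summand, and these subgroups form a two-dimensional family. So the points with infinite stabilizer form a set of dimension less than $m-3$, and the maximal rank of $dF$ is $m-3$. Let $\Sigma$ consist of these points and the points of smaller rank. By the semialgebraic Sard theorem, $\dim F(\Sigma)<m-3$. Every nonempty open set has an image of dimension $m-3$, so the fiber through a generic point misses $\Sigma$. That fiber is a semialgebraic $3$-manifold in which every orbit is open and closed, and it has finitely many components.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Statements}
Throughout, \emph{determined} means determined by $M_1(\rho,x)$ and $M_2(\rho,x)$ up to a global rotation, among all signals in $V_L$ and all probability measures.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_L$ be invertible. Suppose that $R\ge2$, or that $R=1$ and $L\notin\{1,2,3,5\}$. Then $(\rho_L,x)$ is determined for generic $x\in V_L$.

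If $R=1$ and $L\in\{1,2,3,5\}$, then $(\rho_L,x)$ is not determined for any $x$ and any $\rho$ whose density is bounded away from zero.
\end{theorem}

Invertibility can be dropped as soon as there are two shells.

\begin{theorem}\label{thm:nonzero}
Let $R\ge2$ and $L\ge2$. Suppose that $A_1,\dots,A_L$ are nonzero and $A_2$ is not axial. Then $(\rho_L,x)$ is determined for generic $x\in V_L$.
\end{theorem}

This covers generic in-plane uniform distributions. For $L=1$ the same proof applies, and needs only $A_1\ne0$. For large band limits one shell is enough.

\begin{theorem}\label{thm:inplane}
Let $R=1$ and $L\ge20$, and let $\rho$ be a generic in-plane uniform distribution. Then $(\rho_L,x)$ is determined for generic $x\in V_L$.
\end{theorem}

Most of the coefficients of $\rho$ may in fact be arbitrary. Put $\psi(K)=\sum_{k=1}^Kk(2k+1)$.

\begin{theorem}\label{thm:few}
Let $1\le K\le L$.
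\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:main}, only $A_1,\dots,A_K$ need be invertible if $R\,\psi(K)\ge2L+1$.
\item[(b)] In Theorem~\ref{thm:nonzero}, only $A_1,\dots,A_K$ need be nonzero if $K\ge2$ and $RK(K+1)\ge4L-2$.
\item[(c)] If $L\ge2$ and $R\sum_{k=0}^{2L}(k+1)\rank A_k\le L$, then the orbit of a generic signal is not determined, even when $\rho$ is known.
\end{enumerate}
\end{theorem}

As $L/R\to\infty$, parts (a) and (b) require $K\sim(3L/R)^{1/3}$ and $K\sim2(L/R)^{1/2}$. Apply (c) to distributions with $A_k=0$ for $k>K$, whose other coefficients are invertible or of rank one, respectively. This shows that the two bounds cannot be lowered by more than the factors $2^{1/3}$ and $2^{1/2}$.

\begin{corollary}
In each of the cases above in which $x$ is determined, its orbit can be estimated consistently from~\eqref{eq:samples} as $\sigma\to\infty$ and $n/\sigma^4\to\infty$.
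\end{corollary}

\begin{proof}
The debiased empirical moments have error of order $\sigma^2/\sqrt n$ in probability. Choose $(\rho',x')$ whose moments are closest to them. The tuple $(A'_k)_{k\le2L}$ ranges over a compact set and $\|x'\|^2=\Tr M_2(\rho',x')$. So minimizers exist and stay bounded, and as the error tends to zero each of their limit points has the true moments.
\end{proof}

\begin{remark}[Symmetric distributions]
Theorem~\ref{thm:nonzero} needs some hypothesis that excludes symmetry, as in the cyclic case~\cite{ABL}. Suppose that $\rho$ is invariant under $g\mapsto gh$, where $h$ is a rotation of order $q\ge3$ about the $z$-axis. Multiply the coefficients of $x$ of order $m\equiv\pm1\pmod q$ by $e^{\pm\mathrm i\alpha}$. Both moments are unchanged, while $\det x_2[1]$ generically varies with $\alpha$. So recovery fails for every $R$ and every $L\ge2$.
\end{remark}

\subsection{The linear systems}
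The first lemma recovers the distribution from the signal. Whenever it applies, a solution that agrees with $x$ up to band $\ell$ has $A_k'=A_k$.

\begin{lemma}\label{lem:dist}
Let $k\ge1$. For generic $x$, the vectors $(x_i[s]\otimes x_j[s'])_k$ with $i,j\le\ell$ span $H_k$ in each of the following cases:
\begin{enumerate}
\item[(a)] $R\ge2$ and $\ell\ge k$;
\item[(b)] $R=1$, $\ell\ge k$ and $k\notin\{1,2,3,5\}$;
\item[(c)] $R=1$ and $\ell\ge\max(3,k+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $x_i[1]=1$ and $x_j[2]=t^{2j}$. The pairs with $i+j=k$ give the even powers of $t$, and those with $i+j=k+1$ give the odd powers.

Let $R=1$ and $k\ge3$. It is enough to treat the values of $\ell$ in the table below. Take $x_j=1+\delta^{\ell+1-j}f_j$, where $f_j=0$ unless it is listed. In each case there is a pair with $i+j=k$ and $f_i=f_j=0$, which gives the constant $1$. Let $i<j$, or let $i=j$ with $k$ even, and put $r=i+j-k$. Modulo constants,
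\[
(x_i,x_j)_r=\delta^{\ell+1-j}\bigl(cf_j^{(r)}+O(\delta)\bigr),\qquad c\ne0 .
\]
So the vectors span for small $\delta\ne0$ if the derivatives $f_j^{(r)}$ include nonzero multiples of $t,\dots,t^{2k}$. The following choices achieve this.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Case & Pair giving $1$ & Nonzero $f_j$ and orders $r$ used\\
\midrule
$k\ge4$ even, $\ell=k$ & $(2,k-2)$ & $f_k=t^{2k}$, $0\le r\le k$\\
 & & $f_{k-1}=t^{k-1}$, $0\le r\le k-2$\\[3pt]
$k\ge7$ odd, $\ell=k$ & $(3,k-3)$ & $f_k=t^{2k}$, $0\le r\le k-1$\\
 & & $f_{k-1}=t^k$, $0\le r\le k-3$\\
 & & $f_{k-2}=t^2$, $0\le r\le1$\\[3pt]
$k\in\{3,5\}$, $\ell=k+1$ & $(1,k-1)$ & $f_k=t^{2k}$, $0\le r\le k-1$\\
 & & $f_{k+1}=t^{k+2}$, $2\le r\le k+1$\\
\bottomrule
\end{tabular}
\end{center}
For $k=1$, take $(x_1,x_2,x_3)=(1,t^4,t)$. Then $x_1=1$, $(x_1,x_2)_2=t^2$ and $(x_2,x_3)_4=t/3$. For $k=2$, use the point in the proof of Lemma~\ref{lem:seed} below.
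\end{proof}

The second lemma concerns the linear equations for a new band of the signal.

\begin{lemma}\label{lem:signal}
Let $x$ be generic.
\begin{enumerate}
\item[(a)] If $\kappa<\ell$ and $R\,\psi(\kappa)\ge2\ell+1$, then the vectors $T_{\ell i}(w)x_i[s]$ with $i<\ell$, $w\in H_k$ and $k\le\kappa$ span $H_\ell$.
\item[(b)] Let $\kappa\le\ell$, and fix nonzero $w_k\in H_k$ for $1\le k\le\kappa$. Then the vectors $T_{\ell i}(w_k)x_i[s]$ with $i<\ell$ span a space of dimension at least $\min\{2\ell-1,\ R\kappa(\kappa+1)/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $i=\ell-d$ with $1\le d\le\kappa$.

(a) Consider the maps $f\mapsto p\,Df$ from $H_i$ to $H_\ell$, where $p$ is a binary form of degree $\kappa+d$ and $D$ is a homogeneous constant-coefficient differential operator of order $\kappa-d$ in the two variables. Their span is a quotient of $\operatorname{Sym}^{\kappa+d}\mathbb C^2\otimes\operatorname{Sym}^{\kappa-d}\mathbb C^2$, whose constituents are $H_d,\dots,H_\kappa$. By~\eqref{eq:hom}, they are complex combinations of the maps $T_{\ell i}(w)$ with $k\le\kappa$.

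Let $x_i[s]$ be a sum of $\kappa-d+1$ powers $\lambda^{2i}$ of linear forms, with all the forms pairwise non-proportional as $d$ and $s$ vary. A product of $\kappa-d$ directional derivatives kills all summands but a chosen one. So the span contains all multiples of $\lambda^{2\ell-\kappa-d}$, and a form orthogonal to the span is divisible by $\lambda^{\kappa+d+1}$. Counted with multiplicity, such a form has at least
\[
R\sum_{d=1}^\kappa(\kappa-d+1)(\kappa+d+1)=R\,\psi(\kappa)>2\ell
\]
roots, so it is zero.

(b) Rotate so that $w_k(0)\ne0$ for all $k$. If $q\ge r$, then~\eqref{eq:transvectant} shows that $(w_k,t^q)_r$ vanishes at $0$ to order exactly $q-r$. Here $r=k-d$. So the choice $x_{\ell-d}[s]=t^q$ supplies all nonnegative orders among $q,q-1,\dots,q-(\kappa-d)$.

Go through the pairs $(d,s)$ lexicographically. Start with $q=2\ell-2$, lower $q$ by $\kappa-d+1$ after each pair, and stop if it becomes negative. Each $d<\kappa$ lowers $q$ by at least two, so the constraint $q\le2(\ell-d)$ always holds. We obtain the stated number of forms with distinct orders of vanishing, and such forms are independent.
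\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:few}(a)}\label{sec:proofmain}
We begin with two lemmas for a single shell.

\begin{lemma}\label{lem:seed}
Let $R=1$, let $A_2$ be invertible, and let $x$ be generic. Up to rotation, the equations~\eqref{eq:moments} with $k\in\{0,2\}$ and $i,j\le3$ have finitely many solutions $(A_2',x_1',x_2',x_3')$.
\end{lemma}

\begin{proof}
Write $(a,b,c)=(x_1,x_2,x_3)$, and let $P_1,\dots,P_7$ be the quartics in the table below. The solutions form a fiber of
\[
F(A,a,b,c)=\bigl(AP_1,\dots,AP_7,\|a\|^2,\|b\|^2,\|c\|^2\bigr).
\]
Multiplying $A$ on the left by an invertible matrix permutes the fibers, so the claim does not depend on the invertible matrix $A_2$. By Lemma~\ref{lem:finite}, it suffices to show that $\dim\ker dF\le3$ at
\[
A=I,\qquad a=2t,\qquad b=1+4t^3,\qquad c=1+6t^5 .
\]
Write $\dot a=\sum\binom2j\alpha_jt^j$, $\dot b=\sum\binom4j\beta_jt^j$ and $\dot c=\sum\binom6j\gamma_jt^j$. We show that a kernel vector with $\alpha_0=\alpha_2=\beta_3=0$ is zero. The three norms give
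\[
\alpha_1=0,\qquad\beta_4=4\beta_1,\qquad\gamma_6=6\gamma_1 .
\]
Thus $\dot a=0$, and~\eqref{eq:transvectant} gives the following values and variations.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Quartic & Value & Coefficients of $1,t,\dots,t^4$ in the variation\\
\midrule
$P_1=b$ & $1+4t^3$ & $(\beta_0,\ 4\beta_1,\ 6\beta_2,\ 0,\ \beta_4)$\\
$P_2=a^2$ & $4t^2$ & $0$\\
$P_3=(a,b)_1$ & $-1+2t^3$ & $(-\beta_0,\ -2\beta_1,\ 0,\ 0,\ \beta_4)$\\
$P_4=\frac12(b,b)_2$ & $2t-t^4$ & $(\beta_2,\ 2\beta_0,\ 2\beta_1+\beta_4,\ -2\beta_2,\ 0)$\\
$P_5=(a,c)_2$ & $-2t^4$ & $-2(\gamma_1,\ 4\gamma_2,\ 6\gamma_3,\ 4\gamma_4,\ \gamma_5)$\\
$P_6=(b,c)_3$ & $-1+3t^2$ & $(\gamma_3-\gamma_0,\ 3\gamma_4-\beta_4,\ 3\beta_0+6\gamma_2+3\gamma_5,\ 8\gamma_3+\gamma_6,\ 3\gamma_4-3\beta_2)$\\
$P_7=\frac12(c,c)_4$ & $2t$ & $(\gamma_4,\ 2\gamma_0+2\gamma_5,\ \gamma_6,\ -6\gamma_2,\ -4\gamma_3)$\\
\bottomrule
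\end{tabular}
\end{center}
The values span the quartics and satisfy
\[
3P_6+P_1-2P_3-\tfrac94P_2=0,\qquad P_7-P_4+\tfrac12P_5=0 .
\]
Since $\dot P_j=-\dot AP_j$, the variations satisfy the same two relations. Coefficient by coefficient, these are the two columns of
\begin{align*}
\gamma_3-\gamma_0+\beta_0&=0, & \gamma_4-\beta_2-\gamma_1&=0,\\
9\gamma_4-3\beta_4+8\beta_1&=0, & \gamma_0+\gamma_5-\beta_0-2\gamma_2&=0,\\
3\beta_0+6\gamma_2+3\gamma_5+2\beta_2&=0, & \gamma_6-2\beta_1-\beta_4-6\gamma_3&=0,\\
8\gamma_3+\gamma_6&=0, & 3\gamma_2-\beta_2+2\gamma_4&=0,\\
9\gamma_4-9\beta_2-\beta_4&=0, & 4\gamma_3+\gamma_5&=0 .
\end{align*}
Put $\beta_1=9\tau$. We find in turn $\beta_4=36\tau$, $\gamma_4=4\tau$, $\beta_2=0$, $\gamma_1=4\tau$, $\gamma_6=24\tau$ and $\gamma_3=-3\tau$. The third equation on the right now reads $-12\tau=0$. The remaining equations give $\gamma_2=\gamma_5=\beta_0=\gamma_0=0$. Finally $\dot A=0$, because the $P_j$ span.
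\end{proof}

The next lemma describes the candidates that survive a new generic band.

\begin{lemma}\label{lem:extend}
Let $R=1$. Fix $x_i,x_i'\in H_i$ for $i<\ell$, and finitely many pairs of rows $(w,w')$. Write $(W,W')$ for the pairs that lie in $H_2$. Assume that the vectors $T_{\ell i}(w)x_i$ span $H_\ell$. Suppose that, for all $z$ in a subset of $H_\ell$ of positive measure, the equations
\begin{gather*}
\langle z',T_{\ell i}(w')x_i'\rangle=\langle z,T_{\ell i}(w)x_i\rangle,\\
\|z'\|=\|z\|,\qquad\langle z',Q_\ell(W')z'\rangle=\langle z,Q_\ell(W)z\rangle
\end{gather*}
have a solution $z'$. Then there is $U\in\Orth(H_\ell)$ such that these equations force $z'=Uz$, and
\begin{equation}\label{eq:U}
T_{\ell i}(w')x_i'=UT_{\ell i}(w)x_i,\qquad Q_\ell(W')=UQ_\ell(W)U^\top .
\end{equation}
\end{lemma}

\begin{proof}
Write the linear equations as $\Gamma'z'=\Gamma z$, where $\Gamma$ is injective. They are solvable for $z$ in a linear subspace, which has positive measure and so equals $H_\ell$. Comparing ranks, $\Gamma'$ is injective and has the same image as $\Gamma$. Hence $z'=Uz$ with $U$ linear. After this substitution all the equations are polynomial in $z$ and hold on a set of positive measure, so they hold identically. The norm equation makes $U$ orthogonal, and the others give~\eqref{eq:U}.
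\end{proof}

Now assume that $A_1,\dots,A_K$ are invertible and $R\,\psi(K)\ge2L+1$. The inequality holds for $K=L$. We show that the orbit of a generic $x$ is determined if $R\ge2$ or $L\ge4$.

\medskip\noindent\textbf{Base case for $R\ge2$.}
Two pairs of vectors in $\R^3$ with the same Gram matrix differ by a rotation. So we may rotate a solution to have $x_1'[s]=x_1[s]$ for $s=1,2$. Lemma~\ref{lem:dist}(a), applied to these two shells, gives $A_1'=A_1$. The first moment then gives $x_1'[s]=x_1[s]$ for all $s$.

\medskip\noindent\textbf{Base case for $R=1$ and $L\ge4$.}
Here $K\ge2$. Lemma~\ref{lem:seed} leaves finitely many candidates for $(A_2',x_1',x_2',x_3')$ up to rotation. Each admits at most one $A_1'$. Indeed, by Lemma~\ref{lem:dist}(c), $A_1'$ must send the three vectors $(x_{j-1}'\otimes x_j')_1$, $1\le j\le3$, to a prescribed basis.

Apply Lemma~\ref{lem:extend} with $\ell=4$ and bases of the rows of $A_1$ and $A_2$. Its spanning hypothesis holds by Lemma~\ref{lem:signal}(a), since $\psi(2)=13$. A generic $x_4$ eliminates every candidate that extends only for a null set of $z$. For each remaining candidate, $x_4'=Ux_4$ and~\eqref{eq:U} holds for all $W\in H_2$.

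By Lemma~\ref{lem:Q}(c), we may rotate the solution so that $U=\epsilon I$ with $\epsilon=\pm1$. Then $W'=W$ for every row, so $A_2'=A_2$. For $i=2,3$, the vector $x_i'-\epsilon x_i$ lies in the common kernel of the maps $T_{4i}(W)$. This kernel is a proper invariant subspace, so $x_i'=\epsilon x_i$. The first moment gives $x_2'=x_2$, whence $\epsilon=1$. Finally $(x_1\otimes x_2)_2$ is a multiple of $[\hat x_1,x_2]$, so the skew matrix $\hat x_1'-\hat x_1$ commutes with the regular matrix $x_2$ and is zero. Thus $x'$ agrees with $x$ up to band four.

\medskip\noindent\textbf{Induction step.}
Suppose that $x'$ agrees with $x$ below band $\ell$. Put $\kappa=\min(K,\ell-1)$ if $R\ge2$, and $\kappa=\min(K,\ell-2)$ if $R=1$. Lemma~\ref{lem:dist} gives $A_k'=A_k$ for $k\le\kappa$. We have $R\,\psi(\kappa)\ge2\ell+1$, because $2\psi(\ell-1)\ge2\ell+1$ for $\ell\ge2$ and $\psi(\ell-2)\ge2\ell+1$ for $\ell\ge4$. Every element of $H_k$ is a row of $A_k$, so~\eqref{eq:rows} and Lemma~\ref{lem:signal}(a) give $x_\ell'[s]=x_\ell[s]$.

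Hence $x'=x$. Outside the four exceptional cases, Lemma~\ref{lem:dist} now gives $A_k'=A_k$ for all $k\le L$.

\medskip\noindent\textbf{The exceptional cases.}
Let $R=1$. The matrix $A_L$ enters the moments only through its values on the vectors $(x_i\otimes x_j)_L$ with $i\le j\le L$ and $i+j\ge L$. Those with $i=j$ vanish when $L$ is odd. For $L=1,2,3,5$ this leaves $1,4,4,9$ vectors in spaces of dimension $3,5,7,11$. Choose $w\ne0$ orthogonal to them, and replace $A_L$ by $A_L+\delta ww^\top$. If the density of $\rho$ is bounded away from zero, Fourier inversion shows that every small change of finitely many $A_k$, $k\ge1$, is realized by a probability density. The moments stay the same, but the rotation invariant $\|A_L+\delta ww^\top\|_F$ is not constant in $\delta$. \qed

\begin{remark}[The signal in the exceptional cases]\label{rem:exceptional}
Let $R=1$ and let $A_1,\dots,A_L$ be invertible. A generic orbit is still determined for $L=1$, by its norm, and for $L=5$, by the proof above. For $L=3$, Lemma~\ref{lem:seed} leaves finitely many orbits. For $L=2$, the $2,4,1,1$ vectors on which $A_1,A_2,A_3,A_4$ act are generically independent. If the density is bounded away from zero, every nearby signal with the same $x_0$ and the same band norms is then matched by a nearby distribution, so infinitely many orbits remain.
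\end{remark}

\subsection{Proof of Theorems~\ref{thm:nonzero} and~\ref{thm:few}(b)}
Assume $RK(K+1)\ge4L-2$, which holds for $K=L$. Fix nonzero rows $w_k$ of $A_k$ for $k\le K$, with $W=w_2$ regular, and put $u=w_1$.

\medskip\noindent\textbf{Base case.}
Let $v_s=x_1[s]$ for $s=1,2$, and let $\nu$ be a unit normal to their span. Generically $u$ is neither orthogonal nor parallel to $\nu$. As before, we rotate a solution so that $v_s'=v_s$, and obtain $A_1'=A_1$. The other vectors $x_1[s]$ are fixed by their inner products with $v_1,v_2,u$.

By~\eqref{eq:rows} with $i=j=1$, the bilinear form $\Delta=W'-W$ vanishes on $\nu^\perp\times\nu^\perp$. It is traceless, so
\[
\Delta=\nu p^\top+p\nu^\top\quad\text{for some }p\in\nu^\perp .
\]
Define $\Gamma_W\colon H_2\to\R^5$ by
\[
\Gamma_WZ=\bigl(u^\top Zv_1,\ u^\top Zv_2,\ \Tr WZ,\ \Tr[\hat v_1,W]Z,\ \Tr[\hat v_2,W]Z\bigr).
\]
With $Z_s=x_2[s]$, the equations~\eqref{eq:rows} give $\Gamma_{W+\Delta}Z_s'=\Gamma_WZ_s$.

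\emph{Step 1: $\Gamma_W$ is generically invertible.}
Use coordinates in which $W=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$, and put $(d_1,d_2,d_3)=(\mu_2-\mu_3,\mu_3-\mu_1,\mu_1-\mu_2)$. These numbers are nonzero and do not all have the same sign. Since $u\ne0$, the numbers $d_au_a^2$ are not all equal. After a cyclic relabeling, $d_2u_2^2\ne d_3u_3^2$.

Take $v_1=e_2$ and $v_2=e_3$, and let $\Gamma_WZ=0$. The last three equations say that $Z_{12}=Z_{13}=0$ and that the diagonal of $Z$ is $\alpha(d_1,d_2,d_3)$ for some $\alpha$. The first two become $\alpha d_2u_2+Z_{23}u_3=0$ and $\alpha d_3u_3+Z_{23}u_2=0$. Hence $Z=0$.

\emph{Step 2: $p=0$.}
We have $Z_s=U_pZ_s'$, where $U_p=\Gamma_W^{-1}\Gamma_{W+\Delta}$. The Gram matrices in band two agree, so the symmetric form $S_p=U_p^\top U_p-I$ vanishes on the span of $Z_1'$ and $Z_2'$. It has the same rank as $U_pU_p^\top-I$, and hence as
\[
\Gamma_{W+\Delta}\Gamma_{W+\Delta}^\top-\Gamma_W\Gamma_W^\top=\begin{pmatrix}0&C\\C^\top&*\end{pmatrix}.
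\]
The rows of the $2\times3$ block $C$ are $(u^\top\Delta v,\ u^\top[\hat v_1,\Delta]v,\ u^\top[\hat v_2,\Delta]v)$ for $v=v_1,v_2$. In particular $\rank S_p\ge2\rank C$.

Let $p\ne0$. To compute $\rank C$ we may replace $v_1,v_2$ by $p$ and $q=\nu\times p$. Since $[\hat p,\Delta]=-(qp^\top+pq^\top)$, the block becomes
\[
\|p\|^2\begin{pmatrix}\langle u,\nu\rangle&*&*\\0&-\langle u,p\rangle&*\end{pmatrix}.
\]
So $S_p\ne0$ for all $p\ne0$, and $\rank S_p\ge4$ off the line $\langle u,p\rangle=0$.

If $S_p\ne0$, the pairs $(Z_1',Z_2')$ that span an isotropic subspace form a set of dimension at most $8$. If $\rank S_p\ge4$, the dimension is at most $7$. Indeed, the pairs with $Z_1'\in\ker S_p$ contribute at most $1+4$. Otherwise $Z_2'$ is an isotropic vector of the hyperplane $(S_pZ_1')^\perp$, on which $S_p$ is nonzero, and this contributes at most $4+3$.

Therefore the triples $(p,Z_1',Z_2')$ with $p\ne0$ form a set of dimension at most $\max(1+8,\,2+7)=9$. Its image under $Z_s=U_pZ_s'$ misses a generic point of the ten-dimensional space $H_2^2$. So $p=0$, and Step~1 gives $Z_s'=Z_s$ for every shell.

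\medskip\noindent\textbf{Induction step.}
Let $\ell\ge3$, and suppose that $x'$ agrees with $x$ below band $\ell$. By Lemma~\ref{lem:dist}(a), $w_k'=w_k$ for $k\le\kappa=\min(K,\ell-1)$. Let $N\subset H_\ell$ be the orthogonal complement of the vectors $T_{\ell i}(w_k)x_i[s]$ with $i<\ell$ and $k\le\kappa$. Then $x_\ell'[s]-x_\ell[s]\in N$. Since $R\kappa(\kappa+1)/2\ge2\ell-1$, Lemma~\ref{lem:signal}(b) gives $\dim N\le2$.

We claim that generically $N$ contains no eigenvector of $Q=Q_\ell(W)$. There are finitely many eigenlines by Lemma~\ref{lem:Q}(a). So it suffices to show that no $z\ne0$ is orthogonal to both $uf$ and $(W,f)_1$ for all $f\in H_{\ell-1}$. Rotate so that the two distinct roots $t_1,t_2$ of $u$ are finite. The first condition gives $\langle z,g\rangle=c_1g(t_1)+c_2g(t_2)$ for all $g\in H_\ell$. The values of $f$ and its derivative at $t_1,t_2$ can be prescribed freely. By~\eqref{eq:transvectant}, the second condition then forces a double root of $W$ at $t_a$ whenever $c_a\ne0$. Since $W$ is regular, the claim follows.

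The vectors $x_\ell'[s]$ and $x_\ell[s]$ have the same components in $N^\perp$, so their components in $N$ have the same Gram matrix. Hence $x_\ell'[s]=Ox_\ell[s]$ for all $s$, where $O\in\Orth(N)$ is extended by the identity on $N^\perp$. Suppose $O\ne I$. Then $O$ does not commute with $Q$, since otherwise the image of $O-I$ would contain an eigenvector of $Q$. So $O^\top QO-Q$ is a nonzero quadratic form, and by~\eqref{eq:rows} it vanishes at both $x_\ell[1]$ and $x_\ell[2]$. For each $O$ this is a condition of codimension at least two, while $\dim\Orth(N)\le1$. A generic band therefore forces $O=I$.

Thus $x'=x$, and Lemma~\ref{lem:dist}(a) determines $\rho_L$. \qed

\subsection{Proof of Theorem~\ref{thm:inplane}}
Write $A_k=Y_k^0w_k^\top$, $u=w_1$ and $W=w_2$. For a solution, put $w_k'=(A_k')^\top Y_k^0$. Let $\theta_\ell=(w_1,\dots,w_\ell,x_1,\dots,x_\ell)$, and let $F_\ell(\theta_\ell)$ list the numbers $\|x_i\|^2$ and $\langle x_i,T_{ij}(w_k)x_j\rangle$ with $i,j,k\le\ell$. Every solution satisfies $F_\ell(\theta_\ell')=F_\ell(\theta_\ell)$. It suffices to treat generic $\theta_L$. Let $m_\ell$ be the generic dimension of $\ker dF_\ell$. Infinitesimal rotations show that $m_\ell\ge3$.

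\medskip\noindent\textbf{Step 1: Marching is linear from band seven.}
For $\ell\ge7$, the vectors $T_{\ell i}(w_k)x_i$ with $i,k<\ell$ generically span $H_\ell$. To see this, take $w_k=1$ for $k\le\ell-2$, and choose $x_{\ell-1},\dots,x_{\ell-4}$ as in the proof of Lemma~\ref{lem:signal}(b) with $\kappa=\ell-2$. Since $4\ell-14\ge2\ell-1$, we obtain $1,t,\dots,t^{2\ell-2}$. The choices $w_{\ell-1}=t^{2\ell-2}$ and $x_1=x_2=t^2$ add $w_{\ell-1}x_1=t^{2\ell}$ and $(w_{\ell-1},x_2)_1=-\frac12t^{2\ell-1}$.

Together with Lemma~\ref{lem:dist}(b), this shows that $x_\ell$ and then $w_\ell$ are obtained from $\theta_{\ell-1}$ and the moments by injective linear systems. In particular, restriction $\ker dF_\ell\to\ker dF_{\ell-1}$ is injective.

\medskip\noindent\textbf{Step 2: $m_6\le15$.}
Consider a kernel vector whose components $\dot w_k$ for $k\le\max(\kappa,2)$ and $\dot x_i$ for $i<\ell$ vanish. Then $\dot x_\ell$ lies in the orthogonal complement $N$ of the span in Lemma~\ref{lem:signal}(b). It is also orthogonal to $x_\ell$ and to $Qx_\ell$, where $Q=Q_\ell(W)$.

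For generic $x_\ell$, the last two conditions lower the dimension by $\min(2,\dim N)$. This is clear if $\dim N\le1$. Otherwise, let $\Pi$ be the projection onto $N$. If $\Pi z$ and $\Pi Qz$ were dependent for all $z$, then $\Pi Q$ would be a multiple of $\Pi$, because $\rank\Pi\ge2$. Then $N$ would lie in an eigenspace of $Q$, contrary to Lemma~\ref{lem:Q}(a).

We now bound the dimension available to each component once the preceding ones vanish. The pair $(\dot u,\dot W)$ contributes at most $8$. With $\kappa=\min(\ell,2)$, the components $\dot x_1,\dot x_2,\dot x_3,\dot x_4$ contribute at most $0,0,2,4$. By Lemma~\ref{lem:dist}, $\dot w_3$ and $\dot w_4$ contribute nothing. With $\kappa=4$, the components $\dot x_5,\dot x_6$ contribute at most $0,1$. By Lemma~\ref{lem:dist} again, $\dot w_5$ and $\dot w_6$ contribute nothing. The total is $15$.

\medskip\noindent\textbf{Step 3: If $\ell\ge7$ and $m_\ell=m_{\ell-1}$, then $m_\ell=3$.}
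Fix a generic $\theta_{\ell-1}$ and $\dot\theta\in\ker dF_{\ell-1}$. By Step~1, $\dot\theta$ extends to $\ker dF_\ell$ for generic $z=x_\ell$ and $w_\ell$. Let $\Gamma$ be the injective matrix with rows $T_{\ell i}(w_k)x_i$, $i,k<\ell$. The equation $\Gamma\dot z+\dot\Gamma z=0$ gives $\dot z=Bz$, with $B$ independent of $z$, and $\Gamma B+\dot\Gamma=0$. The derivatives of $\|z\|^2$ and $\langle z,Qz\rangle$ vanish for all $z$, so
\[
B^\top=-B,\qquad Q_\ell(\dot W)=BQ-QB .
\]
Thus $Q_\ell(\dot W)$ is trace-orthogonal to $Q$ and $Q^2$. Differentiating the trace identities in the proof of Lemma~\ref{lem:Q}(b) gives $\Tr W\dot W=\Tr W^2\dot W=0$. Since also $\Tr\dot W=0$, the matrix $\dot W$ has zero diagonal in an eigenbasis of $W$. It is therefore an infinitesimal rotation of $W$.

Subtract this rotation from $\dot\theta$ and from $B$. Now $B$ is skew and commutes with $Q$, so $B=0$ by Lemma~\ref{lem:Q}(a), and $\dot\Gamma=0$. The rows of $\Gamma$ with $i+k=\ell$ are multiples of the products $w_kx_i$, so
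\[
\dot w_{\ell-i}\,x_i+w_{\ell-i}\,\dot x_i=0,\qquad1\le i<\ell .
\]
Generic forms are coprime, so $\dot x_i$ is a multiple of $x_i$. The norm equation gives $\dot x_i=0$, and then $\dot w_{\ell-i}=0$. Hence the original $\dot\theta$ was an infinitesimal rotation.

\medskip\noindent\textbf{Step 4: From a finite list to one orbit.}
Steps 1--3 give $m_{18}=m_{19}=3$. By Lemma~\ref{lem:finite}, there are finitely many candidates for $\theta_{18}'$ and for $\theta_{19}'$, up to rotation. Since $x_{19}$ and $x_{20}$ are generic, Lemma~\ref{lem:extend} applies to every solution at $\ell=19$ and at $\ell=20$. It gives $U\in\Orth(H_{19})$ and $U_+\in\Orth(H_{20})$ satisfying~\eqref{eq:U}, with $x_{19}'=Ux_{19}$.

By Lemma~\ref{lem:Q}(b), we may rotate the solution so that $W'=W$. As $W$ has finite stabilizer, $\theta_{18}'$ now lies in a finite set depending only on $\theta_{18}$. The maps $U$ and $U_+$ commute with $Q_{19}(W)$ and $Q_{20}(W)$, so by Lemma~\ref{lem:Q}(a) they lie in a finite set depending only on $W$.

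Put $T=T_{20,19}$. By~\eqref{eq:U}, the operators $T(w_k')U-U_+T(w_k)$ with $k\le18$ annihilate $x_{19}$. They belong to a finite set that does not depend on $x_{19}$, so by genericity they vanish:
\begin{equation}\label{eq:intertwine}
T(w_k')=U_+T(w_k)U^\top,\qquad1\le k\le18 .
\end{equation}
The subspace $\{v\in H_1:U_+T(v)U^\top\in T(H_1)\}$ contains $u$. It is one of finitely many subspaces depending only on $W$, and $u$ is generic, so it is all of $H_1$. Hence $U_+T(v)U^\top=T(\phi v)$ for a linear map $\phi$ of $H_1$.

The standard recurrence for multiplying $Y_\ell^m$ by the cosine of the polar angle shows that $T(e_3)^\top T(e_3)$ acts on $Y_{19}^m$ by a fixed multiple of $20^2-m^2$. By equivariance,
\[
T(v)^\top T(v)=c\,\bigl(20^2\|v\|^2I+J_v^2\bigr),\qquad c>0 .
\]
This operator determines $v$ up to sign. As $v$ varies, these operators span $\R I\oplus Q_{19}(H_2)$, and conjugation by $U$ preserves their span. By Lemma~\ref{lem:Q}(c), we may rotate the solution once more so that $U=\epsilon I$ with $\epsilon=\pm1$. By~\eqref{eq:U}, we still have $W'=W$.

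Now $\phi v=\pm v$ for every $v$, so $\phi=\eta I$ with $\eta=\pm1$. The images of the maps $T(v)$ span $H_{20}$, so $U_+=\epsilon\eta I$. Then~\eqref{eq:intertwine} gives $w_k'=\eta w_k$ for $k\le18$, and $W'=W$ forces $\eta=1$. The equations~\eqref{eq:U} with $\ell=19$ and $k=19-i$ give $x_i'=\epsilon x_i$ for $1\le i\le18$. The first moment gives $\langle u,x_1'\rangle=\langle u,x_1\rangle\ne0$, so $\epsilon=1$.

Thus $\theta_{18}'=\theta_{18}$. Step~1 gives $x'=x$, and Lemma~\ref{lem:dist} determines $\rho_L$. \qed

\subsection{Proof of Theorem~\ref{thm:few}(c)}
Fix $\rho$. For each $k$ there are at most $(k+1)L$ pairs $i\le j$ with $1\le j\le L$ and $j-i\le k$. So the moments depend on the bands $1,\dots,L$ through at most
\[
R^2L\sum_{k=0}^{2L}(k+1)\rank A_k\le RL^2
\]
scalar polynomials. These bands have $RL(L+2)$ coordinates. The fiber through a generic signal therefore has dimension at least $2RL>3$, and it is not contained in one orbit. \qed

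\section{Algorithm}\label{sec:algorithm}

For $R\ge2$, under the hypothesis of Theorem~\ref{thm:few}(a), the proof in Section~\ref{sec:proofmain} gives the following variant of the algorithm of~\cite{BEKKS}.
\begin{enumerate}
\item Read $x_0[s]$ from the first moment. Choose $v_1,v_2\in\R^3$ with the Gram matrix of $x_1[1],x_1[2]$.
\item Find $A_1$ from its known values on $v_1$, $v_2$ and $v_1\times v_2$. Find the other $x_1[s]$ from the first moment.
\item For $\ell=2,\dots,L$, solve~\eqref{eq:moments} with $i<j=\ell$ and $k\le\min(K,\ell-1)$ for the vectors $x_\ell[s]$. Then solve the equations with $i,j\le\ell=k$ for $A_\ell$.
\end{enumerate}
For generic $x$, every system is linear and has full column rank, so exact moments give exact recovery. In contrast with~\cite{BEKKS}, each band of the signal is found before the same band of the distribution. This is why $A_\ell$ may be singular, or zero, for $\ell>K$.

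\section{What remains open?}\label{sec:open}

Theorem~\ref{thm:main} settles the recovery of $(\rho_L,x)$ for invertible coefficients. For the signal alone, the case $(R,L)=(1,3)$ remains: we prove that there are finitely many orbits, but not that there is only one. We do not claim that the bound $L\ge20$ in Theorem~\ref{thm:inplane} is optimal. Our arguments give no bounds on condition numbers. They also rely on observing each Clebsch--Gordan component of the second moment separately, so they do not apply directly to cryo-EM, where the projection mixes these components.

\end{document}
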